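# A Short Convergence Proof for Scalable Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the iterative local algorithm of Mirzazadeh, White, György and Schuurmans converges to global optimality, even when its local optimizer returns saddle points. The proof takes the limit in two inequalities that follow directly from the definition of the algorithm, and never estimates the progress of an iteration. It also needs weaker hypotheses: the gradient only has to be continuous, and the intermediate iterates need not be critical points.

## 1 Introduction

A common task in *metric learning* is to fit a positive semi-definite matrix $C$ under a convex loss (Kulis, 2013). Writing $C=QQ'$ removes the constraint and reduces the number of variables (Burer & Monteiro, 2003). Rank-deficient local minima in $Q$ are then globally optimal (Journée et al., 2010), but a local method may instead stop at a saddle point. Mirzazadeh et al. (2015) address this with the Iterative Local Algorithm (ILA), which appends blocks of eigenvectors to $Q$ between rounds of local optimization. Their main theorem (their Proposition 2) states that ILA converges to global optimality regardless of saddle points.

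Their proof bounds the decrease of the objective in each iteration and then accumulates these bounds. Per-iteration estimates also underlie the analyses of related methods (Hazan, 2008; Laue, 2012; Zhang et al., 2012; Duchi et al., 2020; Aguirre et al., 2026), where they yield rates of convergence.

In this paper, we show that the theorem needs no such estimate. The idea of taking the limit in an exact line search is classical, and underlies the closed-map theory of Zangwill (1969). Our observation is that the eigenvector step of ILA, whatever its block size, is captured by one matrix inequality that survives the same limit. Optimality can then be read off from two partial derivatives. The resulting proof is self-contained and invokes no general convergence theorem.

## 2 Metric Learning

We work with symmetric $p\times p$ matrices and the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$. A prime denotes transposition, $\rho$ the spectral norm, and $\|\cdot\|_{\rm tr}$ the trace norm. The training problem is

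$$\min_{C\succeq0} f(C),\qquad f(C)=L(C)+\beta\operatorname{tr}(C). \tag{1}$$

Throughout, as in the original theorem, $\beta>0$ and the loss $L$ is convex, differentiable and nonnegative on the positive semi-definite cone.

A matrix $C\succeq0$ solves (1) whenever $S=\nabla f(C)$ satisfies

$$S\succeq0\qquad\text{and}\qquad\langle S,C\rangle=0. \tag{2}$$

Indeed, convexity then gives $f(X)\ge f(C)+\langle S,X-C\rangle=f(C)+\langle S,X\rangle\ge f(C)$ for all $X\succeq0$.

## 3 Algorithm

Algorithm 1 restates ILA. Statements about exact convergence refer to the tolerance $\epsilon=0$. Positive tolerances are treated in Corollary 2.

> **Algorithm 1** ILA (Mirzazadeh et al., 2015)
>
> Start with $Q_0=0$ and $k=1$. For $m=0,1,2,\dots$:
>
> 1. Set $C_m=Q_mQ_m'$ and $S_m=\nabla f(C_m)$. If $S_m\succeq-\epsilon I$, return $C_m$.
> 2. Take orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_j$ for the $j$ smallest eigenvalues of $S_m$, where $1\le j\le k$ and these eigenvalues are negative. Set $U_m=\sum_i\mathbf u_i\mathbf u_i'$.
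> 3. Choose $a,b\ge0$ to minimize $f(aC_m+bU_m)$.
> 4. Obtain $Q_{m+1}$ by locally optimizing $f(QQ')$ from $[\sqrt a\,Q_m,\sqrt b\,\mathbf u_1,\dots,\sqrt b\,\mathbf u_j]$. Set $k=2j$.

As in the original proof, the local optimizer is assumed never to increase the objective. Every completed iteration therefore satisfies

$$f(C_{m+1})\le f(aC_m+bU_m)\quad\text{for all }a,b\ge0. \tag{3}$$

Moreover, $\langle S_m,U_m\rangle$ is a sum of negative eigenvalues of $S_m$ that includes the smallest. It is thus at most the smallest eigenvalue; that is,

$$S_m\succeq\langle S_m,U_m\rangle\, I. \tag{4}$$

**Proposition 1.** *Suppose that $\nabla f$ is continuous on the positive semi-definite cone and that ILA, with any $\epsilon\ge0$, does not halt. Then $(C_m)$ is bounded, and each of its limit points satisfies (2) and hence solves (1).*

*Proof.* By (3) with $(a,b)=(1,0)$, the values $f(C_m)$ are nonincreasing. Hence $\beta\operatorname{tr}(C_m)\le f(C_m)\le f(0)$, so the matrices $C_m\succeq0$ are bounded. So are the orthogonal projections $U_m$.

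Let $C$ be any limit point, let $S=\nabla f(C)$, and choose a subsequence along which $(C_m,U_m)\to(C,U)$. By monotonicity, $f(C)\le f(C_{m+1})$ for every $m$. Taking limits in (3) and (4) along the subsequence therefore gives

$$f(C)\le f(aC+bU)\quad\text{for all }a,b\ge0,\qquad\text{and}\qquad S\succeq\langle S,U\rangle\, I.$$

The first inequality says that $(1,0)$ minimizes $f(aC+bU)$ over $a,b\ge0$. At this point the derivative in $a$ must vanish and the right derivative in $b$ must be nonnegative, so $\langle S,C\rangle=0$ and $\langle S,U\rangle\ge0$. The second inequality now yields $S\succeq0$. □

To recover the original theorem, it only remains to check continuity of the gradient and the case where ILA halts.

**Corollary 1** (Mirzazadeh et al., 2015, Proposition 2). *Let $\nu\ge0$, and suppose that $\|\nabla f(C+D)-\nabla f(C)\|_{\rm tr}\le\nu\rho(D)$ for all $C,D\succeq0$. Suppose also that every output $Q$ of the local optimizer satisfies $\nabla f(QQ')Q=0$. Then ILA with $\epsilon=0$ either halts at a solution of (1), or $f(C_m)$ tends to the optimal value and the distance from $C_m$ to the solution set tends to zero. In particular, if the solution is unique, the iterates converge to it.*

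*Proof.* Given $A,B\succeq0$, let $r=\rho(A-B)$. Then $0\preceq(A+rI)-B\preceq2rI$, so comparing both gradients with $\nabla f(A+rI)$ gives $\|\nabla f(A)-\nabla f(B)\|_{\rm tr}\le3\nu r$. Thus $\nabla f$ is continuous.

If ILA halts at $C_m$, then $S_m\succeq0$ by line 1, and $S_mQ_m=0$ (trivially so if $m=0$). Hence (2) holds. Otherwise Proposition 1 applies, and the claim follows because a bounded sequence approaches the set of its limit points. □

When there are several solutions, the original proof likewise establishes optimality of the limit points. Appendix A shows that convergence to a single matrix can fail in that case, so Corollary 1 is the theorem at full strength.

Proposition 1 also covers the positive tolerance used in practice.

**Corollary 2.** *If $\nabla f$ is continuous and $\epsilon>0$, then ILA halts. If its final iterate satisfies $S_mQ_m=0$, then $f(C_m)\le f(C^*)+\epsilon\operatorname{tr}(C^*)$ for every solution $C^*$ of (1).*

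*Proof.* In an infinite run, every $S_m$ would have an eigenvalue below $-\epsilon$, yet by Proposition 1 a subsequence would converge to some $S\succeq0$. This is impossible. At the final iterate, convexity and line 1 give $f(C_m)-f(C^*)\le\langle S_m,C_m-C^*\rangle=-\langle S_m,C^*\rangle\le\epsilon\operatorname{tr}(C^*)$. □

**Relation to earlier proofs** Mirzazadeh et al. (2015) also extract a limit point and check its optimality conditions. To do so, they use a Lagrangian analysis of descent directions (their Proposition 1) and derive a quadratic upper bound by integration (their Lemma 1). They then optimize a step size and sum the resulting decreases to show that the negative eigenvalues vanish. All four steps disappear here. Criticality, which they use at every iterate, is needed only at a final one.

The closest earlier algorithm is that of Laue (2012), who uses the same line search with one eigenvector and notes that any local improvement suffices. His proof reduces the problem to a trace-constrained one, computes a duality gap, introduces a curvature constant and solves a recurrence. Obtaining $\langle S,C\rangle=0$ by rescaling is also a feature of conic descent (Duchi et al., 2020). These analyses give $O(1/m)$ rates, which neither the original theorem nor Proposition 1 asserts.

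Convergence without a Lipschitz gradient is known for conditional gradient methods (Mine & Fukushima, 1981; Xu, 2017; Yu et al., 2017; Yagishita, 2025). For example, Xu (2017) combines an integral remainder, uniform continuity, auxiliary step sizes and a lemma on recurrences. Such methods require the linearized problem to have a minimizer, whereas $\langle S_m,\cdot\rangle$ is unbounded below on the cone at every non-final iterate of ILA. Inequality (4) makes it unnecessary to truncate the cone or to introduce a gap function.

## 4 Conclusion

We have shown that the global convergence of ILA follows from taking one limit in (3) and (4) and differentiating. Since nothing else about the iterations is used, Proposition 1 holds for any schedule of block sizes and any local optimizer that does not increase the objective.

## A An Auxiliary Example

This example is not used in the proofs above. It only shows that the conclusion of Corollary 1 cannot be strengthened to convergence of the sequence. Bolte et al. (2024) established the analogous phenomenon for the Frank-Wolfe method.

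**Proposition 2.** *For $p=3$ and any $\beta>0$, there is a run of ILA that satisfies the hypotheses of Corollary 1 and has two distinct limit points.*

*Proof.* **Part 1: The objective.** Let $\mathbf v_\theta=(\cos\theta,\sin\theta,0)'$, $\mathbf w_\theta=(-\sin\theta,\cos\theta,0)'$ and $\mathbf e=(0,0,1)'$. Put $A_\theta=\mathbf v_\theta\mathbf v_\theta'$ and $N_\theta=\mathbf w_\theta\mathbf w_\theta'-\mathbf e\mathbf e'$. For $\theta$ in $\Theta=\{\pm(\frac12+\frac1n):n=2,3,\dots\}$, define

$$\delta_\theta=\tfrac12\inf_{\varphi\in\Theta\setminus\{\theta\}}\sin^2(\theta-\varphi)>0,\qquad Z_\theta=A_\theta+\delta_\theta N_\theta .$$

Since $\delta_\theta\to0$ as $|\theta|\to\frac12$, the convex hull $K$ of all the $Z_\theta$ together with $A_{\pm1/2}$ is compact. Set

$$f(C)=c+\tfrac12\min_{Z\in K}\|C-Z\|_F^2,\qquad c=\beta+\tfrac32\beta^2 .$$

Half the squared distance to a nonempty closed convex set is convex and has the 1-Lipschitz gradient $C-\Pi(C)$, where $\Pi$ is the projection onto the set (Moreau, 1965). Hence we may take $\nu=3$. Every member of $K$ has trace one, so with $t=\operatorname{tr}(C)$ we have $L(C)=f(C)-\beta t\ge c+(t-1)^2/6-\beta t\ge0$.

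Each $Z_\theta$ has a negative $(3,3)$ entry. The positive semi-definite members of $K$ therefore form the segment $M=[A_{-1/2},A_{1/2}]$. This is the solution set of (1), and the optimal value is $c$.

**Part 2: Critical points.** For distinct $\theta,\varphi\in\Theta$,

$$\langle N_\theta,Z_\varphi\rangle=\sin^2(\theta-\varphi)+\delta_\varphi\big(1+\cos^2(\theta-\varphi)\big)\ge2\delta_\theta=\langle N_\theta,Z_\theta\rangle .$$

By continuity and linearity, $\langle A_\theta-Z_\theta,Z-Z_\theta\rangle\le0$ for all $Z\in K$, which means that $\Pi(A_\theta)=Z_\theta$. Thus $f(A_\theta)=c+\delta_\theta^2$ and $\nabla f(A_\theta)=-\delta_\theta N_\theta$. In particular, $Q=[\mathbf v_\theta,0,\dots,0]$ satisfies $\nabla f(QQ')Q=0$.

**Part 3: The run.** At $A_\theta$, ILA does not halt, and it selects $U=\mathbf w_\theta\mathbf w_\theta'$. Every $X=aA_\theta+bU$ has $\mathbf v_\theta'X\mathbf w_\theta=0$. The two numbers $\mathbf v_\theta'A_{\pm1/2}\mathbf w_\theta=\frac12\sin(\pm1-2\theta)$ are nonzero and of the same sign, so the line search misses $M$.

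The first line search can be made to miss $M$ as well. Members of $K$ have zero $(1,3)$ and $(2,3)$ entries, and $K$ is invariant under conjugation by $\operatorname{diag}(1,-1,1)$. Hence $-\nabla f(0)=\Pi(0)$ is diagonal with trace one, so ILA does not halt and may select a coordinate vector. The searched matrices then have at most one nonzero diagonal entry, whereas every member of $M$ has two.

In both cases the line search attains a value greater than $c$. In iteration $m$, the local optimizer may therefore return $[\mathbf v_\theta,0,\dots,0]$, where $\theta\in\Theta$ has sign $(-1)^m$, $|\theta|\le\frac12+\frac1{m+2}$, and $c+\delta_\theta^2$ is below that value. The resulting sequence has both $A_{1/2}$ and $A_{-1/2}$ as limit points. □
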